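# Supremum of Complex Random Dirichlet Polynomials over Long Intervals: a Sharp Threshold for the Gumbel Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the supremum of $|\sum_{n\le N}\xi_n n^{-it}|$ over an interval of length $T\to\infty$, for independent Steinhaus or complex Gaussian coefficients. Real signs are not covered. Let $J(N)=\min_y N\pi(y)/\Psi(N,y)$, where $\Psi$ counts smooth numbers. We find an explicit constant $\kappa$ such that the supremum obeys the classical Gumbel law when $\log T\le(e^{-\kappa}-\varepsilon)J(N)$, and falls far below the Gumbel centering when $\log T\ge(e^{-\kappa}+\varepsilon)J(N)$. The first half uses the zero-free half-plane for $\zeta$ obtained in recent preprints. Without that input, and for Gaussian coefficients, we show that the same threshold governs the tail of the value distribution on the whole line. The main tool is a comparison inequality for Gaussian processes.

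## 1. Introduction

Let $\{\xi_n,\ n\ge1\}$ be independent, identically distributed complex random variables, either bounded or Gaussian, with
$$\mathbf E\,\xi_n=\mathbf E\,\xi_n^2=0,\qquad \mathbf E|\xi_n|^2=1 .$$
Steinhaus variables are the basic example. We study the random Dirichlet polynomial
$$\mathcal D(t)=\sum_{n=1}^N\xi_n n^{-it}.$$

Its supremum over the real line has order $N/\log N$, by work of Halász and Queffélec [Q]. Weighted versions are due to Lifshits and Weber [LW] and to Weber [W]. These results use Bohr's reduction to a torus. Weber [W, Remark 6] notes that a localized Kronecker theorem transfers them to intervals of length roughly exponential in $N$, and leaves the sub-exponential lengths open. For length $T=N^C$, Benatar and Nishry [BN, (1.5)] record the upper bound $O(\sqrt{N\log T})$. Aymone [A] gives upper and lower bounds on $[0,T]$ for random series over the primes. We know of no earlier limit law for the supremum of $\mathcal D$ over long intervals.

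The maximum of a smooth stationary Gaussian process has Gumbel fluctuations when its covariance is $o(1/\log t)$; see [LLR]. The covariance of $\mathcal D$ is almost periodic, so such a law must fail when $T$ is large enough. Our aim is to locate the failure.

Let $P^+(n)$ be the largest prime factor of $n$, and $\Psi(x,y)=\#\{n\le x:P^+(n)\le y\}$. Put
$$J=J(N)=\min_{2\le y\le N}\frac{N\pi(y)}{\Psi(N,y)},\qquad L=\log N,\qquad Y=\exp\sqrt{\tfrac12L\log L},$$
and let $y_0$ attain the minimum. It is known that $y_0=Y^{1+o(1)}$ and $J=Y^{2+o(1)}$; see [BBM, §1].

Let $g$ be a standard complex Gaussian variable, $\mathbf E|g|^2=1$, and let $I_0$ be the modified Bessel function. Define
$$\psi(s)=\mathbf E\log I_0\big(2|s+\sqrt s\,g|\big)-s,\qquad \kappa=\int_0^\infty\frac{\psi(s)-s+\log(1+s)}{s^2}\,ds. \tag{1}$$
We shall see that $0<\kappa<\infty$. A rough quadrature, not used below, suggests $e^{-\kappa}\approx0.83$.

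One half of the main theorem uses the quasi-Riemann hypothesis:
$$\text{there is }\theta<1\text{ such that }\zeta(s)\ne0\text{ for }\Re s>\theta. \tag{2}$$
This is proved with $\theta=7/8$ in the preprint [O]; see also [Ji]. We use it only in Lemma 9. "With high probability" means with probability tending to $1$ as $N\to\infty$.

**Theorem 1.** *Let $\varepsilon>0$. Let $\mathcal I=\mathcal I_N$ be intervals of length $T=T_N\to\infty$, and put $M=N^{-1}\sup_{t\in\mathcal I}|\mathcal D(t)|^2$.*

*a) Granting (2), if $\log T\le(e^{-\kappa}-\varepsilon)J(N)$, then for every real $x$,*
$$\lim_{N\to\infty}\mathbf P\Big\{M\le\log T+\tfrac12\log\frac{\log T}{\pi}+x\Big\}=\exp(-e^{-x}).$$

*b) There is $c_\varepsilon>0$ such that, if $\log T\ge(e^{-\kappa}+\varepsilon)J(N)$, then with high probability*
$$M\le\log T-c_\varepsilon\,\pi(y_0).$$

As $\log T$ crosses $e^{-\kappa}J(N)$, the difference $M-\log T$ therefore drops from about $\frac12\log\log T$ to below $-(\log T)^{1/2-o(1)}$. This happens at $\log T=N^{o(1)}$, far below the lengths at which Kronecker's theorem applies.

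The same threshold appears in the value distribution on the line, and there (2) is not needed. Put
$$d_N(\ell)=\lim_{T\to\infty}\frac1T\operatorname{meas}\{0\le t\le T:\ |\mathcal D(t)|^2>\ell N\}.$$

**Theorem 2.** *Let the $\xi_n$ be complex Gaussian, and let $\varepsilon>0$.*

*a) If $L^3\le\ell\le(e^{-\kappa}-\varepsilon)J(N)$, then $e^{\ell}d_N(\ell)\to1$ in probability.*

*b) There is $c_\varepsilon>0$ such that, if $\ell\ge(e^{-\kappa}+\varepsilon)J(N)$, then $e^\ell d_N(\ell)\le e^{-c_\varepsilon\pi(y_0)}$ with high probability.*

The function $J$ comes from Pomerance's problem: how many random integers up to $N$ are needed before some subproduct is a square? Croot, Granville, Pemantle and Tetali [CGPT] found the answer up to a factor $4/\pi$. Balister, Bollobás and Morris [BBM] proved that it is $(e^{-\gamma}+o(1))J(N)$, with $\gamma$ Euler's constant. Our theorems are an analogue for Dirichlet polynomials, with a different constant and a different proof.

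We split the integers according to their prime factors and compare Gaussian processes, as in [LW] and [W]. At the critical scale, the covariance is nearly the exponential of a linear form in the numbers $p^{it}$. Replacing the exponential by a tangent line makes the primes independent and produces (1). This is the idea of Guerra's bound for spin glasses [G]. It requires convexity, which is not available here because the linear form is complex. Lemma 6 shows that the imaginary part can be ignored.

We do not treat real coefficients, and we do not determine the size of $M$ above the threshold.

## 2. Intermediate results.

Let $\Gamma$ be the torus of families $z=(z(p))_{p\le N}$ with $|z(p)|=1$, each extended to a completely multiplicative function. Its Haar probability is $dz$. Write $z_t(n)=n^{-it}$. The letters $g_n,g_p'$ denote independent standard complex Gaussian variables.

We first record some properties of $\psi$. Put $U_s=e^{-s}I_0(2\sqrt s|g|)$. This is the mean of $\exp(2\sqrt s\,\Re(g\omega)-s)$ over $|\omega|=1$. A Gaussian change of measure gives
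$$\mathbf E\,U_s=1,\qquad \psi(s)=\mathbf E\,U_s\log U_s. \tag{3}$$
Hence $0\le\psi(s)\le\log\mathbf E\,U_s^2=\log I_0(2s)\le s^2$. Since $\log I_0(v)=v+O(\log(2+v))$, we have $\psi(s)=s+O(\log s)$ at infinity. So the integral in (1) converges, and
$$\int_0^v\frac{\psi(s)}{s^2}\,ds=\log v-1+\kappa+o(1)\qquad(v\to\infty). \tag{4}$$
Finally, $s-\psi(s)$ is the mutual information between a uniform phase $\omega$ and $\sqrt s\,\omega+g$. It is less than the capacity $\log(1+s)$ of the Gaussian channel, so $\kappa>0$.

The next lemma collects known facts; see [BBM, (21)], [HT] and [BT, Théorème 2.4].

**Lemma 3.** *Let $y=Y^{\beta+o(1)}$ with $\beta>0$ fixed, and let $\alpha=\alpha(N,y)$ be the saddle point of Hildebrand and Tenenbaum. Then*
$$\Psi(N,y)=NY^{-1/\beta+o(1)},\qquad y^{1-\alpha}\sim\beta^{-2}\log y.$$
*Moreover $\Psi(N/b,y)\ll b^{-\alpha}\Psi(N,y)$ for all $b\ge1$. For each fixed $j$, one has $\Psi(N/b,y)\sim b^{-\alpha}\Psi(N,y)$ uniformly for $1\le b\le y^j$.*

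The following moment bound uses a standard conditioning on the small primes; compare [H].

**Lemma 4.** *Let $y$ be as in Lemma 3, let $1\le k\le\pi(y)$ be an integer, and let $|c_n|\le1$. Let $\nu$ be Haar measure, or the law of $z_t$ for $t$ uniform in an interval of length at least $N^k$. Then*
$$\Big\|\sum_{n\le N}c_nz(n)\Big\|_{L^{2k}(\nu)}\le C_\beta\Psi(N,y).$$
*If $K\ge1$ and $c_n=0$ whenever $P^+(n)\le Ky$, the bound improves to $C_\beta K^{-1/4}\Psi(N,y)$.*

*Proof.* The mean value theorem [MV], applied to the $k$-th power, reduces the second measure to the first. Fix $z(p)$ for $p\le y$. The sum becomes $\sum_bC_bz(b)$, where $b$ has no prime factor up to $y$ and $|C_b|\le\Psi(N/b,y)\ll b^{-\alpha}\Psi(N,y)$.

Let $d_k$ be the $k$-fold divisor function. By orthogonality, Cauchy–Schwarz and $d_k(bb')\le d_k(b)d_k(b')$, the squared conditional $L^{2k}$ norm is at most $\sum_bd_k(b)|C_b|^2$. Lemma 3 gives, for $K\ge1$,
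$$\sum_{p>Ky}p^{-2\alpha}\ll\frac{(Ky)^{1-2\alpha}}{\log y}\ll_\beta\frac1{\sqrt K\,\pi(y)}.$$
Thus $\sum_bd_k(b)b^{-2\alpha}=\prod_{p>y}(1-p^{-2\alpha})^{-k}\ll_\beta1$. Restricting to those $b$ with a prime factor above $Ky$ gains the factor $k\sum_{p>Ky}p^{-2\alpha}$. ∎

We now describe the covariance at the critical scale. Let $y=Y^{1+o(1)}$ and $k=\pi(y)$. Fix $K,D\ge2$ and $0<\delta<1$. Let $\mathcal P$ be the set of primes in $(y/D,Ky]$, and put
$$w_p=\frac y{kp},\qquad R(z)=\sum_{p\in\mathcal P}w_pz(p),\qquad r_0(z)=\frac1{\Psi(N,y)}\sum_{\substack{n\le N\\P^+(n)\le Ky}}z(n).$$
The prime number theorem gives, for fixed $S>0$,
$$w:=\sum_{p\in\mathcal P}w_p\to\log(KD),\qquad \sum_{p\in\mathcal P}\psi(Sy/p)=kS\int_{S/K}^{SD}\frac{\psi(s)}{s^2}\,ds+o(k). \tag{5}$$

**Lemma 5.** *For $N$ large, the following hold.*

*a) There is a partition of $\Gamma$ into at most $\exp(CkD^{-1}\log(K/\delta))$ cells, with $C$ absolute. The cells are defined by conditions on $z(p)$ for $p\le y/D$ only, and for $z,z'$ in the same cell,*
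$$|r_0(z\bar z')-D^{-1}e^{R(z\bar z')}|\le\delta.$$

*b) There is a set $\mathcal Z\subset\Gamma$ of cardinality $O_{K,D,\delta}(1)$ such that, for all $z$,*
$$|r_0(z)|\le\delta+\max_{\chi\in\mathcal Z}D^{-1}e^{\Re R(\chi z)}.$$

*Proof.* Put $\Psi_0=\Psi(N,y/D)$. With $b$ running over the integers composed of primes of $\mathcal P$,
$$\Psi(N,y)\,r_0(z)=\Psi_0\sum_bz(b)C_z(b),\qquad C_z(b)=\frac1{\Psi_0}\sum_{\substack{a\le N/b\\P^+(a)\le y/D}}z(a).$$
For $\alpha=\alpha(N,y/D)$, Lemma 3 gives $|C_z(b)|\ll b^{-\alpha}$, and $p^{-\alpha}\sim w_p$ uniformly on $\mathcal P$. Now $w$ is bounded and $\max w_p\to0$. So repeated prime factors contribute $o(1)$ to the sum over $b$, and the $b$ with more than $j_0$ prime factors contribute $O_{K,D}(2^{-j_0})$. Up to these errors the sum equals
$$\sum_{j\le j_0}\frac1{j!}\sum_{p_1,\dots,p_j\in\mathcal P}c_z(p_1,\dots,p_j)\prod_{i\le j}w_{p_i}z(p_i),\qquad c_z=\frac{C_z(p_1\cdots p_j)}{w_{p_1}\cdots w_{p_j}}. \tag{6}$$
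By Lemma 3, $|c_z|\le1+o(1)$.

a) Suppose first that $z(p)=1$ for all $p\le y/D$. Then $c_z=1+o(1)$, so the sum over $b$ is $e^{R(z)}+o(1)$, uniformly in $z$. Taking $z\equiv1$ gives $\Psi(N,Ky)\sim KD\Psi_0$. The same argument with $K=1$ gives $\Psi(N,y)\sim D\Psi_0$. Hence $r_0(z)=D^{-1}e^{R(z)}+o(1)$ for such $z$.

Now cut the circle of each prime $p\le y/D$ into arcs of length at most $\eta Dp/y$. For $z,z'$ in the same cell, replace the coordinates $p\le y/D$ of $z\bar z'$ by $1$. This changes $r_0(z\bar z')$ by at most
$$\sum_{p\le y/D}\frac{\eta Dp}{y}\sum_{j\ge1}\frac{\Psi(N/p^j,Ky)}{\Psi(N,y)}\ll\frac{K\eta D}{y}\sum_{p\le y/D}p^{1-\alpha(N,Ky)}\ll K\eta .$$
Take for $\eta$ a small multiple of $\delta/K$. The bound on the number of cells follows from $\sum_{p\le v}\log(v/p)\ll\pi(v)$.

b) Cut $\mathcal P$ into boundedly many blocks $\mathcal B$, each contained in an interval $[v,(1+\eta)v]$. We have
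$$|C_z(b)-C_z(b')|\le\Psi_0^{-1}\,|\Psi(N/b,y/D)-\Psi(N/b',y/D)|.$$
So $c_z$ varies by $O_j(\eta)+o(1)$ when each $p_i$ moves within its block. Freezing $c_z$ on each product of blocks bounds the modulus of (6) by
$$\exp\Big(\sum_{\mathcal B}\Big|\sum_{p\in\mathcal B}w_pz(p)\Big|\Big)+O_{K,D,j_0}(\eta)+o(1).$$
Choose $j_0$ large, then $\eta$ small. Let $\mathcal Z$ consist of the $\chi$ which equal $1$ outside $\mathcal P$ and are constant on each block, with values among the roots of unity of a large fixed order. ∎

Call a real Gaussian process $V$ *normalized* if $\mathbf E\,e^{V(z)}=1$ for every $z$. When $B=0$, the next lemma follows from Kahane's convexity inequality [K2]. Its point is that the term in $B$ costs an arbitrarily small fraction of $B$. The proof adapts the Ghirlanda–Guerra identities and Talagrand's positivity argument; see [P1]. A related symmetry of overlaps is due to Panchenko [P2].

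**Lemma 6.** *Let $0<m,\eta<1$. Let $\mu$ be a finite measure on $\Gamma$, and let $v$ be a continuous map from $\Gamma$ to the unit sphere of some $\mathbb C^d$. Let $V_0,V_1$ be continuous normalized Gaussian processes whose covariances satisfy*
$$C_0(z,z')-C_1(z,z')\le\Delta+B\,\big|\Im\big(v(z),v(z')\big)\big|,$$
*where $\Delta\in\mathbb R$, $B\ge0$, and $(\cdot,\cdot)$ is the Hermitian product. Then*
$$\mathbf E\Big(\int e^{V_1}d\mu\Big)^m\le C_{m,\eta}\,\exp\Big(\frac{m(1-m)}2(\Delta+2\eta B)\Big)\,\mathbf E\Big(\int e^{V_0}d\mu\Big)^m,$$
*where $C_{m,\eta}$ depends only on $m$ and $\eta$.*

*Proof.* We may assume that $\mu\neq0$ and that $V_0,V_1$ are independent. Write $Q=(v(z),v(z'))$. Enumerate the kernels $(\Re Q)^a|Q|^{2b}$, for integers $a,b\ge0$, as $\phi_1,\phi_2,\dots$. They are positive semidefinite and equal to $1$ on the diagonal. Let $h_j$ be further independent centered Gaussian processes with covariances $\phi_j$.

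Let $V_t$ be the normalized process whose centered part is that of $\sqrt{1-t}\,V_0+\sqrt t\,V_1$. For an integer $q$ and $x\in[0,2q]^q$, put
$$Z=\int\exp\Big(V_t+\sum_{j\le q}\big(x_jh_j-x_j^2/2\big)\Big)d\mu,\qquad\Phi(t,x)=\log\mathbf E\,Z^m .$$
Define a probability $\mathbb P$, with expectation $\mathbb E$, in two steps. First weight the law of the Gaussian processes by $Z^m/\mathbf E Z^m$. Then draw $z^1,z^2,\dots$ independently from the probability on $\Gamma$ proportional to the measure integrated in $Z$. A superscript $ii'$ means evaluation at $(z^i,z^{i'})$. Gaussian integration by parts gives
$$\partial_t\Phi=\frac{m(1-m)}2\,\mathbb E\,(C_0-C_1)^{12},\qquad\partial_{x_j}\Phi=-m(1-m)\,x_j\,\mathbb E\,\phi_j^{12}. \tag{7}$$
In particular $|\Phi(t,x)-\Phi(t,0)|\le q^3$. It therefore suffices to find $q=q(m,\eta)$ such that, for all data and all $t$,
$$\text{the mean over }x\in[q,2q]^q\text{ of }\ \mathbb P\{|\Im Q^{12}|\ge\eta\}\ \text{ is at most }\eta. \tag{8}$$
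Indeed, integrating (7) in $t$ and averaging in $x$ then gives the lemma with $C_{m,\eta}=e^{2q^3}$.

Direct differentiation, with $m\ge m^2$, gives
$$\partial_{x_j}^2\Phi\ge m^2\operatorname{Var}_{\mathbb P}h_j(z^1)-m.$$
By (7), the mean of the left side over $x_j\in[q,2q]$ is at most $1$. So the mean of the variance is at most $2/m^2$.

Let $f$ be a bounded function of $z^1,\dots,z^l$. Integration by parts gives
$$\mathbb E\,fh_j(z^1)=x_j\,\mathbb E\,f\Big(\sum_{i=1}^l\phi_j^{1i}-(l-m)\phi_j^{1,l+1}\Big).$$
Subtract $\mathbb Ef$ times the case $l=1$, $f=1$. For $\phi=\phi_j$ we obtain
$$(l-m)\,\mathbb E f\phi^{1,l+1}=(1-m)\,\mathbb Ef\ \mathbb E\phi^{12}+\sum_{i=2}^l\mathbb E f\phi^{1i}, \tag{9}$$
up to an error of at most $q^{-1}\|f\|_\infty(\operatorname{Var}_{\mathbb P}h_j(z^1))^{1/2}$.

Suppose that (8) fails for every $q$. By Markov's inequality we can choose, for each $q$, data and a point $(t,x)$ with
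$$\mathbb P\{|\Im Q^{12}|\ge\eta\}\ge\frac\eta2,\qquad\sum_{j\le q}2^{-j}\operatorname{Var}_{\mathbb P}h_j(z^1)\le\frac8{m^2\eta}.$$
Along a subsequence, the arrays $(Q^{ii'})$ converge in law to an exchangeable Gram array of unit vectors. For this limit, $\vartheta:=\mathbb P\{|\Im Q^{12}|\ge\eta\}>0$. Also (9) holds exactly, for continuous functions $f$ of the first $l\times l$ block and polynomials $\phi$ in $\Re Q$ and $|Q|^2$. By Stone–Weierstrass it is an identity between measures, so it extends to bounded Borel functions of the same variables.

Take $\phi=\mathbf 1\{|\Im Q|<\eta\}$. Let $f_l$ be the indicator that $|\Im Q^{ii'}|\ge\eta$ for all $i<i'\le l$. The last sum in (9) vanishes, and so
$$\mathbb E f_l\phi^{1,l+1}=\frac{1-m}{l-m}(1-\vartheta)\,\mathbb Ef_l\le\frac{1-\vartheta}l\,\mathbb Ef_l .$$
By exchangeability and a union bound, $\mathbb Ef_{l+1}\ge\vartheta\,\mathbb Ef_l$. Hence there exist arbitrarily large families of unit vectors in which all mutual products have imaginary part at least $\eta$ in modulus.

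This is impossible. Given $j$, Ramsey's theorem extracts $2j$ vectors whose products $Q^{ii'}$, $i<i'$, all lie within $1/j$ of one number $c$, with $|c|\le1$ and $|\Im c|\ge\eta$. Let $a$ and $b$ be the averages of the first $j$ and of the last $j$ vectors. Then
$$|c|-1/j\le|(a,b)|\le\max(\|a\|^2,\|b\|^2)\le\Re c+3/j .$$
For large $j$ this contradicts $|c|-\Re c\ge\eta^2/2$. ∎

We apply this to our polynomial. For $\ell>0$, put
$$H(z)=\frac1{\sqrt N}\sum_{n\le N}g_nz(n),\qquad W(z)=2\sqrt\ell\,\Re H(z)-\ell .$$
The process $W$ is normalized.

**Lemma 7.** *In the setting of Lemma 5, fix $0<m<1$, and suppose that $A:=\ell\,\Psi(N,y)/(Nk)\le2$. For $S>0$ put*
$$\Lambda=\log\frac{SD}A,\qquad s_p=\frac{Sy}p,\qquad V(z)=\sum_{p\in\mathcal P}\big(2\sqrt{s_p}\,\Re(g'_pz(p))-s_p\big).$$
*Then for $N$ large, and every finite measure $\mu$ carried by one cell,*
$$\mathbf E\Big(\int e^Wd\mu\Big)^m\le e^{m(1-m)k\,[S(\Lambda-1)+3\delta]}\ \mathbf E\Big(\int e^Vd\mu\Big)^m .$$

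*Proof.* By Jensen's inequality, the left side increases when $e^W$ is replaced by its mean over the $g_n$ with $P^+(n)>Ky$. This leaves a normalized process with covariance $C_1=2kA\,\Re r_0(z\bar z')$. Write $R=R(z\bar z')$. The covariance of $V$ is $C_0=2kS\,\Re R$.

By convexity and (5),
$$S(1+\Re R-\Lambda)\le Se^{\Re R-\Lambda}=AD^{-1}e^{\Re R}\le3K.$$
Using Lemma 5 a) and $1-\cos x\le|x|$, we get on each cell
$$C_0-C_1\le2k\big[S(\Lambda-1)+2\delta+3K|\Im R|\big].$$
Now $R=w\,(v(z),v(z'))$ for $v(z)=(\sqrt{w_p/w}\,z(p))_{p\in\mathcal P}$. The proof of Lemma 6 uses its hypothesis only $\mu\otimes\mu$-almost everywhere, so the lemma applies with $B=6Kwk$. Take $\eta$ small in terms of $K,D,\delta$. The constant $C_{m,\eta}$ is absorbed because $k\to\infty$. ∎

We can now state the estimate behind both theorems. Let $\lambda=N^{-1}\sum_{n\le N}\log n$, and put
$$r(z)=\frac1N\sum_{n\le N}z(n),\qquad r_1(z)=\frac1N\sum_{n\le N}(\log n-\lambda)z(n),$$
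$$X=\ell\,|r|+\ell^{3/5}(|r|+|r_1|).$$
The function $X(z)$ will bound the effect on $\sqrt\ell\,H(z)$ of conditioning on a peak of height $\sqrt\ell$ at the identity.

**Proposition 8.** *a) Let $0<a<e^{-\kappa}$ and $L^3\le\ell\le aJ$. Let $\nu$ be Haar measure, or the restriction to $\{X\le\ell/L\}$ of the law of $z_t$, for $t$ uniform in an interval of length $e^\ell$. Then for $N$ large,*
$$\mathbf P\Big\{\int_{\{X>1/(2\ell)\}}e^{W+2X}d\nu>\ell^{-5}\Big\}\le\ell^{-5}.$$

*b) Let $a>e^{-\kappa}$. There are $0<m<1$ and $c>0$ such that, for $N$ large and all $\ell\ge aJ$,*
$$\mathbf E\Big(\int_\Gamma e^{W}dz\Big)^m\le e^{-c\,\pi(y_0)}.$$

## 3. Proof of Proposition 8.

*Proof of a).* Let $k_0=\lceil\ell^{1/20}\rceil$. Split the domain into $\{1/(2\ell)<X\le k_0\}$, to which we attach $k=k_0$, and the sets
$$\mathcal C_k=\{k<X\le2k\},\qquad k=2^jk_0,\quad j\ge0.$$
Only $k\le2\ell$ occurs. For the second measure only $k\le\ell/L$ occurs, so Lemma 4 applies.

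It suffices to show that each set contributes at most $e^{-\sqrt k}$, outside an event of probability $e^{-\sqrt k}$. By Markov's inequality, this holds for any of these sets whose $\nu$-measure is at most $e^{-6k}$, since its mean contribution is at most $e^{-2k}$.

If $k\le Y^{1/6}$, Lemmas 3 and 4 give $\|X\|_{2k}\le Y^{-4+o(1)}$. Thus $\nu\{X>1/(2\ell)\}\le Y^{-2k}$, which is enough.

For the other values of $k$, we may pass to subsequences and assume that $k=Y^{\beta+o(1)}$ and $\ell=Y^{\beta'+o(1)}$, with $1/6\le\beta\le2$ and $\beta'\le2$. The same lemmas give
$$\|X\|_{2k}\le k\,Y^{\beta'-\beta-1/\beta+o(1)}.$$
This gives $\nu(\mathcal C_k)\le e^{-6k}$ unless $\beta=1$ and $\beta'=2$, which we now assume.

Let $y$ be the $k$-th prime. By the definition of $J$, the number $A$ of Lemma 7 satisfies $A\le a<1$. Fix $0<\delta\le1/10$ with $\kappa+\log a\le-30\delta$. We choose $K$, $m$ and $D$ in this order.

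By Lemma 4,
$$\big\|(X-kA|r_0|)_+\big\|_{2k}\le CK^{-1/4}k+o(k).$$
Choose $K$ so that $\{X>kA|r_0|+\delta k\}$ has $\nu$-measure at most $e^{-6k}$, and discard this set. Put $m=\delta/(2\log(2eK))$. Then take $D$ so large that there are at most $e^{m\delta k}$ cells and, by (4) and (5),
$$\sum_{p\in\mathcal P}\psi(Sy/p)\le kS\big(\log(SD)-1+\kappa\big)+\delta k \tag{10}$$
for all $S\in\delta\mathbb Z\cap[1/2,2]$.

Each remaining point $z\in\mathcal C_k$ satisfies $k(S+2\delta)<X\le k(S+3\delta)$ for one such $S$. Then $A|r_0(z)|>S+\delta$. By Lemma 5 b), $\Re R(\chi z)\ge\Lambda$ for some $\chi\in\mathcal Z$. Consequently
$$e^{2X(z)}\le\exp\Big(-2kS(\Lambda-1)+6\delta k+2\sum_{p\in\mathcal P}s_p\Re\big(\chi(p)z(p)\big)\Big). \tag{11}$$
Fix $S$, $\chi$ and a cell, and let $\Xi$ be the corresponding part of the integral. We insert (11) and apply Lemma 7, with the last sum in (11) included in the measure. We then extend the integral to all of $\Gamma$. It remains to estimate
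$$e^{-\sum s_p}\int\exp\Big(\Re\sum_{p\in\mathcal P}c_pz(p)\Big)d\nu,\qquad c_p=2\sqrt{s_p}\,g_p'+2s_p\chi(p). \tag{12}$$

For Haar measure, the integral in (12) equals $\prod I_0(|c_p|)\ge1$. For the other measure, drop the restriction on $X$ and put $\Sigma=\sum|c_p|$. If $\Sigma\le Y^{3/2}$, expand the exponential to order $j=\lceil10Y^{3/2}\rceil$, with remainder $o(1)$. The coefficients have total modulus at most $e^\Sigma$. Each nonconstant character that occurs has mean $O((Ky)^je^{-\ell})$ over the interval. Since $\ell=Y^{2+o(1)}$, these characters contribute $o(1)$. So in every case the integral is at most
$$2\prod_p I_0(|c_p|)+e^{2\Sigma-Y^{3/2}}.$$
The last term has expectation $o(1)$, because $\mathbf E\,e^{2\Sigma}=e^{O(k)}$.

The function $\log I_0$ is $1$-Lipschitz, so Gaussian concentration gives
$$\mathbf E\big(e^{-s_p}I_0(|c_p|)\big)^m\le\exp\big(m\psi(s_p)+m^2s_p\big).$$
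Also $\sum s_p=kS\log(KD)+o(k)$. Collecting these bounds,
$$\frac1m\log\mathbf E\,\Xi^m\le\sum_p\psi(s_p)-kS(\Lambda-1)+mkS\big(\log(KD)-\Lambda+1\big)+9\delta k+o(k).$$
The third term equals $mkS\log(eKA/S)$, which is at most $\delta k$. By (10),
$$\frac1m\log\mathbf E\,\Xi^m\le kS(\kappa+\log A)+12\delta k\le-3\delta k .$$
Now sum over the cells and over the boundedly many pairs $(S,\chi)$, using the subadditivity of $x^m$. The total has $m$-th moment at most $e^{-m\delta k}$. Markov's inequality finishes the proof of a).

*Proof of b).* By Jensen's inequality the moment is nonincreasing in $\ell$. So we may assume $\ell=aJ$ and $a\le2$. Apply Lemma 7 with $y=y_0$, $A=a$ and $S=1$ to Haar measure on each cell.

On a cell of measure $\mathfrak m$, the integral of $e^V$ is $\mathfrak m$ times a product of independent variables $U_{s_p}$. By (3),
$$\log\mathbf E\,U_s^m=-(1-m)\psi(s)+O_D\big((1-m)^2\big)\qquad(0\le s\le D).$$
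If there are $\mathcal N$ cells, the sum of the numbers $\mathfrak m^m$ is at most $\mathcal N^{1-m}$. Hence
$$\frac1{1-m}\log\mathbf E\Big(\int e^Wdz\Big)^m\le\log\mathcal N+k\Big(\log\frac Da-1+3\delta\Big)-\sum_p\psi(s_p)+O_{K,D}\big((1-m)k\big).$$
Choose $K$ and then $D$ so large that $\log\mathcal N\le\delta k$ and, by (4) and (5),
$$\sum_p\psi(s_p)\ge k(\log D-1+\kappa-\delta).$$
Then take $m$ close to $1$. The right side is at most $-k(\kappa+\log a-6\delta)$. For $\delta$ small this is a negative multiple of $k=\pi(y_0)$. ∎

We shall use a) in the following form. For an angle $\varphi$, let $W_\varphi$ be obtained from $W$ by replacing $H$ with $e^{i\varphi}H$. It has the same law as $W$. If $\sqrt\ell\,|H(z)|+X(z)\ge\ell-1$, then $W_\varphi(z)+2X(z)\ge\ell-4$ for one of $\lceil\ell\rceil$ equally spaced angles. So under the hypotheses of a), with high probability,
$$\nu\Big\{X>\frac1{2\ell},\ \ \sqrt\ell\,|H|+X\ge\ell-1\Big\}\ll\ell^{-4}e^{-\ell}. \tag{13}$$

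## 4. Proof of Theorem 1.

Put $\ell=\log T$ and $\rho(t)=e^{i\lambda t}r(z_t)$. Then $|\rho'(t)|=|r_1(z_t)|$. The next lemma excludes nearly complete returns of the covariance, which Lemma 4 does not control well enough.

**Lemma 9.** *Granting (2), for $1\le|t|\le\exp(Y^3)$ we have $|\rho(t)|+|\rho'(t)|\ll|t|^{-1}+L^{-7}$.*

*Proof.* Since $\lambda=L-1+o(1)$, partial summation reduces the lemma to
$$\sum_{n\le v}n^{-it}\ll v/|t|+NL^{-8}\qquad(v\le N).$$
For $|t|\le\sqrt N$ this follows by comparison with an integral, the error being $O(|t|L)$.

For larger $|t|$ we use Littlewood's argument [T, §14.2]. Let $10\le|t'|\le2\exp(Y^3)$. By (2) and the Borel–Carathéodory inequality, $\log\zeta\ll Y^3$ on the disc with center $2+it'$ and radius $(3-\theta)/2$. On the concentric disc of radius $1-1/\log Y$, the Euler product gives $\log\zeta\ll\log L$. By the three circles theorem, on the disc of radius $1+1/\log Y$,
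$$\log\zeta\ll(Y^3)^{O(1/\log Y)}\log L\ll\log L .$$
Hence $|\zeta(\sigma+it')|\le L^C$ for $\sigma\ge1-1/\log Y$.

Apply Perron's formula truncated at height $L^{C+10}$, and move the contour to $\sigma=1-1/\log Y$. This gives the bound $O(NL^{-8}+N^{1-1/\log Y}L^{C+1})$, which is $O(NL^{-8})$. ∎

*Reduction to Gaussian coefficients.* First suppose $\ell>N^{1/8}$, which concerns only b). We use the Kahane–Salem–Zygmund inequality on the torus [K1, Ch. 6].

If $\ell>N/\sqrt L$, it gives $M\ll\pi(N)\log L=o(\ell)$ with high probability. Otherwise, it shows that the terms with $P^+(n)\le N^{1/9}$ contribute $o(\sqrt{N\ell})$ uniformly in $t$. At most $(1-c_0)N$ terms remain, with $c_0>0$ absolute. Bernstein's inequality and a union bound on the grid described next then give $M\le(1-c_0/3)\ell$ with high probability. In both cases b) follows.

Write $\sqrt M=\sup_{t,\varphi}N^{-1/2}\,\Re(e^{i\varphi}\mathcal D(t))$. Restrict $(t,\varphi)$ to a grid of mesh $N^{-3}$, which has $O(TN^6)$ points. With high probability this changes $\sqrt M$ by $O(N^{-2})$.

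Now suppose $\ell\le N^{1/8}$ and the $\xi_n$ are bounded. The grid values have variance $1/2$, and they have the same covariances as in the Gaussian case. By [CCK2, Proposition 2.1], the distribution functions of the two maxima differ by
$$O\big((N^{-1}\log^7(TN))^{1/6}\big)=o(1).$$
So we may assume that $\xi_n=g_n$ and $\ell\le N^{1/8}$. By stationarity, the position of $\mathcal I$ is then irrelevant.

*Proof of b).* Let $Z=\int e^Wdz$ and $k=\pi(y_0)$. By Proposition 8 b), $\mathbf P\{Z>1\}\le e^{-ck}$. The law of $H$ is invariant under translations of $\Gamma$, and translations do not change $Z$. Thus for every $z$,
$$\mathbf E\big[e^{W(z)};\,Z\le1\big]=\mathbf E[Z;\,Z\le1]\le\mathbf E\,Z^m\le e^{-ck}.$$
It follows that
$$\mathbf P\big\{\sqrt\ell\,\Re H(z)\ge\ell-ck/4,\ Z\le1\big\}\le e^{-\ell-ck/2}.$$
Apply these bounds to $e^{i\varphi}H$ for each angle of the grid, and to $z=z_t$ for each time of the grid. The total exceptional probability is $O(N^6e^{-ck/2})=o(1)$. So with high probability $\sqrt{\ell M}\le\ell-ck/5$, and hence $M\le\ell-ck/5$.

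*Proof of a).* Let $G(t)=e^{i\lambda t}H(z_t)$. This is a stationary complex Gaussian process with covariance $\rho$, and $\rho'(0)=0$.

For $n$ uniform in $[1,N]$, the variable $\log(N/n)$ converges in law, with all its moments, to a standard exponential variable. So $\rho(t)\to e^{-it}/(1-it)$ locally uniformly with all derivatives, and $\varsigma^2:=-\rho''(0)\to1$. Each spectral moment of $G$ is bounded in $N$. By Dudley's bound, the suprema of $|G|$ and $|G'|$ on an interval of length $v\ge2$ therefore have mean $O(\sqrt{\log v})$.

Define $u>0$ by $u^2=\ell+\frac12\log(\ell/\pi)+x$. By Rice's formula, the upcrossings of $u$ by $|G|$ have intensity
$$\tau=\varsigma\,u\,e^{-u^2}/\sqrt\pi,\qquad\text{so that}\quad\tau T\to e^{-x}.$$
Seen from an upcrossing, and rotated so that its value there is $u$, the process has the law of
$$\tilde G(t)=G(t)+(u-G(0))\rho(t)-\varsigma^{-2}(\omega-G'(0))\rho'(t).$$
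Here $\omega$ is independent of $G$, and its law is that of $G'(0)$ weighted by $(\Re G'(0))_+$. Put
$$F(v)=\mathbf P\Big\{\sup_{[-v,0]}|G|\le u\Big\},\qquad\tilde F(v)=\mathbf P\Big\{\sup_{[-v,0]}|\tilde G|\le u\Big\}.$$
Rice's formula for marked crossings, applied to the first upcrossing, gives
$$F(0)-F(v)=\tau\int_0^v\tilde F(s)\,ds;$$
see [LLR, Ch. 10] and [AW, Ch. 6]. We shall prove that
$$\tilde F(v)=F(v)+o(1)\quad\text{uniformly for }0\le v\le T. \tag{14}$$
Since $F(0)\to1$ and $\tau T$ is bounded, Gronwall's lemma then gives $F(T)=e^{-\tau T}+o(1)$, which is a).

Write $X(t)=X(z_t)$. With high probability, for all $t$,
$$|\tilde G-G|\le u|\rho|+\ell^{1/10}(|\rho|+|\rho'|)\le\min\Big(\frac{2X}{\sqrt\ell},\ \frac X{\sqrt\ell}+u-\sqrt\ell\Big). \tag{15}$$
We claim that with high probability $|G|\le\sqrt\ell$ and $|\tilde G|\le u$ throughout each of the following three ranges.

**Case 1.** $-1\le t\le0$. Here $\sup|G|$ is bounded in probability. We have $|\rho(t)|^2\le1-ct^2$, $\rho(t)=1+O(t^2)$, and $\tilde G(t)=u\rho(t)+\omega t+O_{\mathbf P}(t^2)$, uniformly in $t$. Therefore
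$$|\tilde G(t)|^2\le u^2-cu^2t^2+2ut\,\Re\omega+O_{\mathbf P}(ut^2).$$
Since $t\,\Re\omega\le0$ and $u\to\infty$, the claim follows.

**Case 2.** $-\ell^3\le t\le-1$. By Lemma 9 and the convergence of $\rho$, we have $|\rho|\le3/4$. Also $\sup|G|\le\ell^{1/4}$ with high probability. By (15), $|\tilde G|\le\frac34u+O(\ell^{1/4})$.

**Case 3.** $-T\le t\le-\ell^3$ and $X(t)>1/\ell$. Lemma 9 gives $X\ll\ell^{-2}+\ell L^{-7}$ on $[-T,-\ell^3]$. So this range is empty if $\ell<L^3$. Otherwise $X\le\ell/L$ on $[-T,-\ell^3]$, and (13) applies for the interval $[-T,0]$.

Suppose that $\sqrt\ell\,|G|+X>\ell$ at some point of the range. The function $X(t)$ is $O(\ell)$-Lipschitz, and $\sup_{[-T,0]}|G'|\le\ell$ with high probability. So both inequalities in (13) hold on a subinterval of $[-T,-\ell^3]$ of length $\ell^{-3}$. But (13) bounds the Lebesgue measure of such points by $O(\ell^{-4})$. Thus, with high probability, $\sqrt\ell\,|G|+X\le\ell$ on the whole range. By (15), $|\tilde G|\le u$ there.

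Outside these three ranges, (15) gives $|\tilde G-G|\le2\ell^{-3/2}$. So, apart from one event of probability $o(1)$, the events defining $F(v)$ and $\tilde F(v)$ can differ only if
$$\Big|\sup_{[-v,0]}|G|-u\Big|\le2\ell^{-3/2}.$$
By [CCK1, Theorem 2.1], the supremum $\mathcal S$ of a centered Gaussian process with unit variance lies in a given interval of length $2\eta$ with probability at most $4\eta(1+\mathbf E\,\mathcal S)$. Applied to $\sqrt2\,\Re(e^{i\varphi}G(t))$, this bounds the probability above by $O(1/\ell)$. This proves (14). ∎

## 5. Proof of Theorem 2.

By the Kronecker–Weyl theorem, $d_N(\ell)$ is almost surely the Haar measure of $\{|H|^2>\ell\}$. Put $Z=e^\ell d_N(\ell)$, so that $\mathbf E\,Z=1$.

*Proof of a).* By translation invariance, weighting the probability by $Z$ has the same effect on the law of $Z$ as conditioning on $|H(1)|^2>\ell$, where $1$ is the identity of $\Gamma$. The conditioned process is
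$$\tilde H=H+(h-H(1))\,r.$$
Here $h$ is independent of $H$, its phase is uniform, and $|h|^2-\ell$ is a standard exponential variable. Let $\tilde Z$ be the corresponding value of $Z$. With high probability $|\tilde H-H|\le X/\sqrt\ell$ everywhere.

By (13), the set $\{X>1/(2\ell)\}$ contributes $o(1)$ to $\tilde Z$ with high probability. Its complement contributes at most $e^\ell$ times the measure of $\{|H|>\sqrt\ell-\ell^{-3/2}\}$, a quantity with mean $1+o(1)$. So for each fixed $b\ge1$,
$$\mathbf E\,Z\min(Z,b)=\mathbf E\min(\tilde Z,b)\le1+o(1).$$
This gives $\mathbf E[Z;Z>b]\le1/b+o(1)$ and $\mathbf E\min(Z,b)^2\le1+o(1)$. Consequently
$$\mathbf E\big(\min(Z,b)-1\big)^2\le2/b+o(1).$$
Since $b$ is arbitrary, $Z\to1$ in probability.

*Proof of b).* We have $|H|^2\le\sum|g_n|^2\le2N$ with high probability, so we may assume $\ell\le2N$. If $|H(z)|^2>\ell$, then $W_\varphi(z)\ge\ell-2$ for one of $\lceil\ell\rceil$ equally spaced angles. Thus
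$$Z\le e^2\sum_\varphi\int e^{W_\varphi}dz .$$
By Proposition 8 b), each integral exceeds $e^{-c\pi(y_0)/2}$ with probability at most $e^{-c\pi(y_0)/2}$. Since $\pi(y_0)/L\to\infty$, we get $Z\le e^{-c\pi(y_0)/3}$ with high probability. ∎

## References

[A] M. Aymone, *Random Dirichlet series in vertical lines*, arXiv:2612.28450.

[AW] J.-M. Azaïs, M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*, Wiley, 2009.

[BBM] P. Balister, B. Bollobás, R. Morris, *The sharp threshold for making squares*, Ann. of Math. 188 (2018); arXiv:1608.03857.

[BN] J. Benatar, A. Nishry, *Extremal bounds for Dirichlet polynomials with random multiplicative coefficients*, Studia Math. 272 (2023).

[BT] R. de la Bretèche, G. Tenenbaum, *Propriétés statistiques des entiers friables*, Ramanujan J. 9 (2005).

[CCK1] V. Chernozhukov, D. Chetverikov, K. Kato, *Anti-concentration and honest, adaptive confidence bands*, Ann. Statist. 42 (2014).

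[CCK2] V. Chernozhukov, D. Chetverikov, K. Kato, *Central limit theorems and bootstrap in high dimensions*, Ann. Probab. 45 (2017).

[CGPT] E. Croot, A. Granville, R. Pemantle, P. Tetali, *On sharp transitions in making squares*, Ann. of Math. 175 (2012).

[G] F. Guerra, *Broken replica symmetry bounds in the mean field spin glass model*, Comm. Math. Phys. 233 (2003).

[H] A. J. Harper, *Moments of random multiplicative functions, II: High moments*, Algebra Number Theory 13 (2019).

[HT] A. Hildebrand, G. Tenenbaum, *On integers free of large prime factors*, Trans. Amer. Math. Soc. 296 (1986).

[Ji] X. Ji, *Proof of the Quasi Riemann Hypothesis using $\mathbb Q[i]$*, arXiv:2611.16665.

[K1] J.-P. Kahane, *Some Random Series of Functions*, 2nd ed., Cambridge University Press, 1985.

[K2] J.-P. Kahane, *Sur le chaos multiplicatif*, Ann. Sci. Math. Québec 9 (1985).

[LLR] M. R. Leadbetter, G. Lindgren, H. Rootzén, *Extremes and Related Properties of Random Sequences and Processes*, Springer, 1983.

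[LW] M. Lifshits, M. Weber, *On the supremum of random Dirichlet polynomials*, arXiv:math/0703691; *On the supremum of some random Dirichlet polynomials*, arXiv:0802.0071.

[MV] H. L. Montgomery, R. C. Vaughan, *Hilbert's inequality*, J. London Math. Soc. (2) 8 (1974).

[O] OpenAI, *The Quasi-Riemann Hypothesis: A Zero-Free Half-Plane $\Re s>7/8$*, preprint, September 30, 2026, github.com/openai/math.

[P1] D. Panchenko, *The Sherrington–Kirkpatrick Model*, Springer, 2013.

[P2] D. Panchenko, *Free energy in the mixed $p$-spin models with vector spins*, Ann. Probab. 46 (2018).

[Q] H. Queffélec, *H. Bohr's vision of ordinary Dirichlet series; old and new results*, J. Anal. 3 (1995).

[T] E. C. Titchmarsh, *The Theory of the Riemann Zeta-Function*, 2nd ed., Oxford University Press, 1986.

[W] M. Weber, *Supremum of random Dirichlet polynomials with sub-multiplicative coefficients*, arXiv:0904.2316.
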